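# Sharp Mapping Rates for Stochastic SLAM under Gyroscope Drift and Sensor Feedback

Claude

*Autonomous unpublished manuscript*

**Abstract**—In linear models of Simultaneous Localization and Mapping (SLAM), the error of the relative map decays like $T^{-1/2}$ with the observation time $T$. This paper finds the minimax rate, up to constants, for a nonlinear continuous-time model in three dimensions. Fixed landmarks stay in view, and every sensor carries white noise of unknown bounded intensity. The angular velocity and the gyroscope bias are unknown, have Hölder orders $\gamma$ and $\alpha$, and may react to the sensor noise after a latency $\ell$. Put $\beta=1+\max\{\alpha,\gamma\}$. If $\alpha\le\gamma+1$ and the inertial measurement unit (IMU) supplies at most two independent reference directions, the rate is

$$\Big(T\cdot\operatorname{median}\big\{T^{-1/(2\beta)},\ \ell,\ T^{-1/(4\beta+1)}\big\}\Big)^{-1/2}.$$

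For merely bounded velocity and bias, this is $T^{-2/5}$ in open loop and $T^{-1/4}$ under instantaneous feedback. A finite-dimensional recursive filter attains the rate without knowing the noise covariance. The lower bound holds for all $\alpha,\gamma$ and for arbitrarily small bounds on the drift. A third independent reference direction restores $T^{-1/2}$. A third direction computed from the other two does not.

**Index Terms**—SLAM, stochastic filter, minimax rate, gyroscope bias, closed-loop estimation, Brownian motion, IMU.

## I. Introduction

A vehicle without an external positioning system has to build its map from measurements taken in its own moving frame. If its pose were known, averaging would locate each landmark with error of order $T^{-1/2}$ after time $T$. In SLAM the pose is unknown, and it is disturbed afresh at every instant [1], [2]. A basic question is how much accuracy this costs.

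Gaussian filters gave the first answer. In the linear model the relative map converges [3], and differences of simultaneous landmark measurements keep the rate $T^{-1/2}$. The extended Kalman filter can be overconfident [4], which led to invariant designs [5]. Statistical limits of nonlinear SLAM have mostly been studied through Fisher information for finitely many poses [6]. A growing number of unknown poses, however, creates an incidental-parameter problem [7]. In shape analysis this can make Procrustes estimates inconsistent [8], and it has motivated estimators based on distances [9].

Nonlinear observers on Lie groups have convergence guarantees in deterministic models [10]–[13]. Hashim [14] formulated SLAM with Brownian velocity noise of unknown covariance, an unknown constant bias, and IMU vectors. That work bounds the ultimate mean square error, with the landmark and IMU measurements taken as exact in its theorems. When only two IMU vectors are available, a third is formed by a cross product.

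Two issues arise once all the sensors in that formulation are noisy. First, gyroscope bias drifts. Second, a vehicle is usually steered using the same sensors that build the map, so its motion depends on their noise. Each changes the exponent of the best possible rate. For the model of Section III, the contributions are as follows.

1. A recursive filter attains the rate in the abstract when $\alpha\le\gamma+1$. It needs no initial guess, no excitation and no noise covariance (Theorem 1).
2. With coplanar reference directions, no estimator does better, whatever its memory or computing time (Theorem 2). In particular, no finite degree of smoothness of the motion and the drift gives $T^{-1/2}$.
3. The two bounds are uniform in the latency. They describe the whole passage from the feedback exponent $(2\beta-1)/(4\beta)$ to the open-loop exponent $2\beta/(4\beta+1)$.
4. Three linearly independent reference directions give $T^{-1/2}$ under every admissible drift and feedback (Theorem 3).

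The filter adapts the projection estimators of quadratic functionals [15]–[17]. The open-loop exponent is theirs after rescaling time, and the open-loop lower bound follows their method of random perturbations. What has to be shown here is that the exponent survives rigid motion, a gyroscope and two known directions.

To my knowledge, the feedback exponent and the latency law are new. Loss of identifiability under feedback is classical [18]. The construction below also borrows from feedback communication the idea of repeatedly expanding one hidden variable [19], [20].

Section II gives notation and standard tools. Section III formulates the problem. Section IV presents the filter and proves the bounds. Section V lists explicit rates, and Section VI concludes.

## II. Math Notation and Preliminaries

The rotation group is $\mathbb{SO}(3)$, and $[a]_\times b=a\times b$. Matrices carry the Frobenius norm and inner product, and $\operatorname{sym}H=(H+H^\top)/2$. For random quantities, $\|x\|_{L^k}=(\mathbb E\|x\|^k)^{1/k}$. Processes are progressively measurable for a filtration $(\mathcal F_t)$. Positive constants $c,C$ may change from line to line. They never depend on $T$, $\ell$ or the window length $h$, unless $h$ is declared fixed.

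**Definition 1.** A process $f$ belongs to $\mathcal H^0(\Lambda)$ if $\|f(t)\|\le\Lambda$ always. Let $s=j+\varsigma$ with $j\ge0$ an integer and $0<\varsigma\le1$. Then $f\in\mathcal H^s(\Lambda)$ if $f,f',\dots,f^{(j)}\in\mathcal H^0(\Lambda)$, with derivatives in the absolutely continuous sense, and

$$\|f^{(j)}(t)-f^{(j)}(t')\|_{L^4}\le\Lambda|t-t'|^{\varsigma}.$$

Up to changes of $\Lambda$, these classes decrease with $s$ and are closed under products. If $f\in\mathcal H^s$, a solution of $\dot R=R[f]_\times$ on $\mathbb{SO}(3)$ lies in $\mathcal H^{s+1}$. The Taylor polynomial $f^\circ$ of degree $j$ at $t_0$ is $\mathcal F_{t_0}$-measurable, and

$$\|f(t)-f^\circ(t)\|_{L^4}\le\Lambda|t-t_0|^s. \tag{1}$$

Relative entropy and total variation are denoted by $\mathrm{KL}$ and $\mathrm{TV}$. Pinsker's inequality is $\mathrm{TV}^2\le\mathrm{KL}/2$. The two error probabilities of any test between two laws add up to at least $1-\mathrm{TV}$ [21].

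**Lemma 1** (Girsanov and innovation theorems, [22, Chs. 6–7]). Let $d\zeta=s_t\,dt+dW$ on $[0,T]$, with $s$ bounded and $W$ a standard Brownian motion.

1. Put $\hat s_t=\mathbb E[s_t\mid\zeta_{[0,t]}]$. Then $\zeta-\int\hat s\,dt$ is a Brownian motion. The relative entropy of the law of $\zeta$ with respect to Brownian motion with constant drift $\bar s$ is $\frac12\mathbb E\int_0^T\|\hat s_t-\bar s\|^2dt$.
2. Let $s,s'$ be bounded causal functionals of $\zeta$ and of a random seed independent of $W$. The relative entropy of the joint law with drift $s$, with respect to that with drift $s'$, is $\frac12\mathbb E\int_0^T\|s_t-s'_t\|^2dt$. The expectation is under the first law.

**Lemma 2** ([23, Lemma 5.4]). If $X,X'$ have three rows and the third singular value of $X$ is at least $s_0>0$, then

$$\min_{O^\top O=\mathbf I}\|OX'-X\|\le 2s_0^{-1}\|X'^\top X'-X^\top X\|.$$

## III. SLAM Formulation with Drift and Feedback

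### A. Kinematics and Measurements

The attitude $R\in\mathbb{SO}(3)$, the position $P$ and the landmarks $\mathrm p_1,\dots,\mathrm p_n$, $n\ge3$, satisfy

$$\dot R=R[\Omega]_\times,\qquad \dot P=RV,\qquad \dot{\mathrm p}_i=0.$$

The IMU measures $n_R\ge0$ known inertial vectors $r_j$. The sensors are those of [14], written in integrated form:

$$\begin{aligned}
d\Theta&=(\Omega+b_\Omega)\,dt+dN_\Omega, & dY_i&=R^\top(\mathrm p_i-P)\,dt+dN^y_i,\\
d\Upsilon&=(V+b_V)\,dt+dN_V, & dA_j&=R^\top r_j\,dt+dN^a_j .
\end{aligned}\tag{2}$$

The stacked noise is $\mathcal Q(t)\,dW$, where $W$ is a standard $(\mathcal F_t)$-Brownian motion. The matrix $\mathcal Q$ is unknown. It may be random and time-varying, and it may correlate different sensors.

### B. Drift and Feedback in Stochastic Sense

**Assumption 1** (Bounds and smoothness). The norms of $\mathrm p_i,V,b_V$ and the operator norm of $\mathcal Q$ are at most $\Lambda$. The initial pose is $\mathcal F_0$-measurable. For given $\alpha,\gamma\ge0$,

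$$\Omega\in\mathcal H^\gamma(\Lambda),\qquad b_\Omega\in\mathcal H^\alpha(\Lambda).$$

**Assumption 2** (Latency). For a given $\ell\in[0,\infty]$, the pair $(\Omega,b_\Omega)$ is progressively measurable for the delayed filtration $\mathcal F_{\max\{t-\ell,0\}}$.

A *scenario* is a deterministic map together with processes satisfying both assumptions. The case $\ell=\infty$ is open loop: the rotation and the bias may be random, but they do not react to $W$. The case $\ell=0$ allows any causal feedback.

### C. Error Criteria

Let $\bar{\mathrm p}$ and $\bar Y$ be the averages over the landmarks, and define

$$X=[\mathrm p_1-\bar{\mathrm p},\dots,\mathrm p_n-\bar{\mathrm p},r_1,\dots,r_{n_R}],$$

$$Z=[Y_1-\bar Y,\dots,Y_n-\bar Y,A_1,\dots,A_{n_R}].$$

The position cancels, leaving

$$dZ=q\,dt+dN,\qquad q=R^\top X,\qquad \dot q=-[\Omega]_\times q, \tag{3}$$

where $N$ is a martingale with bounded intensity.

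The Gram matrix $G=X^\top X=q^\top q$ determines all distances between landmarks and all centered coordinates along the reference directions. The minimax mapping error is

$$\mathcal E_T=\inf_{\hat G}\ \sup_{\text{scenarios}}\|\hat G-G\|_{L^2},$$

where $\hat G$ is any measurable function of the records (2) on $[0,T]$. For $T\ge1$, put

$$\beta=1+\max\{\alpha,\gamma\},\qquad h_c=T^{-1/(2\beta)},\qquad h_o=T^{-1/(4\beta+1)},$$

$$h_T=\operatorname{median}\{h_c,\ell,h_o\},\qquad \varepsilon_T=(Th_T)^{-1/2}. \tag{4}$$

Note that $T^{-1/2}\le h_c\le h_T\le h_o\le 1$. Hence $T^{-1/2}\le\varepsilon_T\le T^{-1/4}$.

## IV. Stochastic Filter Design and Optimality

### A. Filter Design

Divide time into $K=\lfloor T/h\rfloor$ windows $[t_j,t_{j+1}]$, where $t_j=jh$. Put $d=\lceil\beta\rceil-1$. On each window, let $f_0,\dots,f_d$ be the Legendre polynomials, orthonormal for Lebesgue measure on that window. Thus $|f_k|\le Ch^{-1/2}$.

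Set $g=1$ if $\alpha>\gamma$ and $g=0$ otherwise, so that the gyroscope is used when its bias is smoother than the motion. The filter is the Itô system

$$dx_k=-g[d\Theta]_\times x_k+f_k\,dZ,\qquad x_k(t_j)=0, \tag{5}$$

$$\Gamma_j=\frac2h\operatorname{sym}\sum_{k=0}^d\int_{t_j}^{t_{j+1}}f_k\,x_k^\top dZ,\qquad \hat G_h=\frac1K\sum_{j=0}^{K-1}\Gamma_j. \tag{6}$$

Its dimension does not depend on $T$.

**Theorem 1.** Let Assumptions 1 and 2 hold with $\alpha\le\gamma+1$. For $0<h\le1\le T$,

$$\|\hat G_h-G\|_{L^2}\le C\Big((Th)^{-1/2}+h^{2\beta}+h^{\beta-1/2}\,\mathbf 1_{\{h>\ell\}}\Big). \tag{7}$$

For $h\le h_T$ the right side is at most $C(Th)^{-1/2}$. In particular, $\mathcal E_T\le C\varepsilon_T$.

*Proof.* For the analysis only, define

$$\dot\Psi=g\Psi[\Omega+b_\Omega]_\times,\qquad \Psi(0)=\mathbf I,\qquad z=\Psi q.$$

Then $z^\top z=G$. If $g=0$, then $z=q\in\mathcal H^{1+\gamma}$. If $g=1$, then $\Psi,q\in\mathcal H^{1+\gamma}\subset\mathcal H^\alpha$, so $\dot z=\Psi[b_\Omega]_\times q\in\mathcal H^\alpha$. In both cases $z\in\mathcal H^\beta(C)$.

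Fix a window. Equation (5) is linear, and $\Theta$ has bounded drift and diffusion coefficients. Also $\int f_k^2=1$ and $\int|f_k|\le1$. The Burkholder–Davis–Gundy and Gronwall inequalities give

$$\|x_k(t)\|_{L^4}\le C,\qquad \|\Gamma_j\|_{L^2}\le C/h. \tag{8}$$

Since $\Psi$ has finite variation, (3) and (5) give

$$\Psi x_k(t)=\int_{t_j}^tf_kz\,ds+M_k(t),\qquad dM_k=\Psi\big(f_k\,dN-g[dN_\Omega]_\times x_k\big),$$

with $M_k(t_j)=0$. Each $M_k$ is a martingale bounded in $L^4$. Thus $\Xi=\sum_kf_kM_k$ satisfies

$$\mathbb E[\Xi(t)\mid\mathcal F_{t_j}]=0,\qquad \|\Xi(t)\|_{L^4}\le Ch^{-1/2}. \tag{9}$$

Let $\Pi$ be the orthogonal projection onto polynomials of degree at most $d$ on the window. The product rule and orthogonality give

$$\begin{aligned}
2\operatorname{sym}\sum_k\int f_k(t)\Big(\int_{t_j}^tf_kz\,ds\Big)^{\!\top}z(t)\,dt
&=\int(\Pi z)^\top\Pi z\,dt\\
&=hG-\int(z-\Pi z)^\top(z-\Pi z)\,dt .
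\end{aligned}$$

Using $x_k^\top q=(\Psi x_k)^\top z$ in (6), one obtains

$$\begin{aligned}
\Gamma_j-G={}&-\frac1h\int(z-\Pi z)^\top(z-\Pi z)\,dt+\frac2h\operatorname{sym}\int\Xi^\top z\,dt\\
&+\frac2h\operatorname{sym}\sum_k\int f_kx_k^\top dN .
\end{aligned}\tag{10}$$

Let $z^\circ$ be the Taylor polynomial of $z$ at $t_j$. Consider the conditional means of the three terms given $\mathcal F_{t_j}$.

- The first has $L^2$ norm at most $Ch^{2\beta}$. This follows from (1) and $\int\|z-\Pi z\|^2\le\int\|z-z^\circ\|^2$.
- The second vanishes if $h\le\ell$, because $z$ is then $\mathcal F_{t_j}$-measurable throughout the window. In general, (9) allows $z$ to be replaced by $z-z^\circ$. Hölder's inequality then bounds its $L^2$ norm by $Ch^{\beta-1/2}$.
- The third vanishes.

The variables $\Gamma_j-\mathbb E[\Gamma_j\mid\mathcal F_{t_j}]$ are orthogonal. By (8), their average has $L^2$ norm at most $C/(h\sqrt K)\le C(Th)^{-1/2}$. This proves (7).

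Finally, let $h\le h_T$. Then $h\le h_o$, so $h^{2\beta}\le(Th)^{-1/2}$. If also $h>\ell$, then $h_T=h_c$, so $h^{\beta-1/2}\le(Th)^{-1/2}$. ∎

**Remark 1.** The Itô transport in (5) is not a rotation. It makes the gyroscope noise enter only through martingales, which is why no covariance estimate is needed. For a perfectly calibrated gyroscope, $b_\Omega\equiv0$, taking $g=1$ makes $z$ constant. All conditional means in (10) then vanish, and $h=1$ gives the rate $T^{-1/2}$ even under feedback.

The Gram matrix leaves a mirror ambiguity. It can be removed without changing the rate.

**Corollary 1.** Under the conditions of Theorem 1, suppose that the third singular value of $X$ is at least $s_0>0$. There is an estimate $\hat X$ with

$$\mathbb E\min_{O\in\mathbb{SO}(3)}\|O\hat X-X\|^2\le C\varepsilon_T^2 .$$

*Proof.* Choose $X'$ to minimize $\|X'^\top X'-\hat G_{h_T}\|$ over a fixed ball containing all admissible $X$. By Lemma 2, one of $\pm X'$ is within $C\|\hat G_{h_T}-G\|$ of $X$ modulo $\mathbb{SO}(3)$.

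To select the sign, put $k_1=T^{1/4}$ and $k_2=T^{1/2}$. For each triple of columns $(i,j,l)$, run

$$dx=k_1(dZ_i-x\,dt),\qquad dy=k_2(x\times dZ_j-y\,dt)$$

from zero. Then $\|x\|_{L^8}\le C\sqrt{k_1}$ and $\|y\|_{L^8}\le C\sqrt{k_1k_2}$. With errors measured in $L^8$,

$$\begin{aligned}
\frac1T\int_0^Ty^\top dZ_l&=\frac1T\int_0^Ty^\top q_l\,dt+O\big(\sqrt{k_1k_2/T}\big),\\
\frac1T\int_0^Ty^\top q_l\,dt&=\frac1T\int_0^Tx^\top(q_j\times q_l)\,dt+O\big(\sqrt{k_1/k_2}\big),\\
\frac1T\int_0^Tx^\top(q_j\times q_l)\,dt&=\det[X_i,X_j,X_l]+O\big(k_1^{-1/2}\big).
\end{aligned}$$

The last two lines follow by integrating $d(y^\top q_l)$ and $d(x^\top(q_j\times q_l))$, dividing by $k_2T$ and $k_1T$ respectively, and using that $\dot q$ is bounded.

Thus every $3\times3$ minor of $X$ is estimated with $L^8$ error $O(T^{-1/8})$. The vector of minors has norm at least $s_0^3$ by the Cauchy–Binet formula. Let $\hat X$ be whichever of $\pm X'$ has minors closer to these estimates. By Markov's inequality, the sign is wrong with probability at most $C(T^{-1}+\varepsilon_T^2)$. The loss on that event is bounded. ∎

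### B. Lower Bound with at Most Two Independent IMU Directions

**Theorem 2.** Let $\alpha,\gamma\ge0$ be arbitrary, and suppose that all $r_j$ lie in one plane through the origin. Let $\mathrm p^0$ be a non-collinear map with $\|\mathrm p_i^0\|<\Lambda$, such that $\mathrm p_1^0-\mathrm p_2^0$ is neither parallel nor orthogonal to that plane. Fix any $\sigma,\eta\in(0,\Lambda]$.

There are constants $c,C,T_0$ such that, for every $T\ge T_0$ and $\ell\in[0,\infty]$, two scenarios exist with the following properties.

1. Their maps are within $C\varepsilon_T$ of $\mathrm p^0$. In both, $\mathcal Q=\sigma\mathbf I$, $P\equiv0$, $\Omega\in\mathcal H^\gamma(\eta)$ and $b_\Omega\in\mathcal H^\alpha(\eta)$.
2. Every estimator of $\|\mathrm p_1-\mathrm p_2\|^2$ errs by at least $c\varepsilon_T$, with probability at least $1/4$, in one of them.

Consequently $\mathcal E_T\ge c\varepsilon_T$. If also $\alpha\le\gamma+1$, then

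$$c\,\varepsilon_T\le\mathcal E_T\le C\,\varepsilon_T\qquad\text{for all }T\ge T_0,\ \ell\in[0,\infty].$$

The main step is to make a jittering unit vector look like a shorter vector at rest. Identify $\mathbb R^2$ with $\mathbb C$, and consider

$$d\zeta=\rho\,e^{\mathrm i\theta(t)}dt+dW,\qquad \zeta=\zeta^1+\mathrm i\zeta^2, \tag{11}$$

where $W$ is now a standard planar Brownian motion.

**Lemma 3** (Hidden jitter). Fix $\eta>0$ and $0<\rho_1<\rho_2$. There are $c,T_0$ such that, for all $T\ge T_0$ and all $\ell$, some number $\mu$ with

$$c\,\varepsilon_T\le1-\mu\le\varepsilon_T$$

has the following property. For each $\rho\in[\rho_1,\rho_2]$ there is a smooth process $\theta$ such that:

1. $\theta(t)$ is a function of a random seed and of $\zeta$ up to time $\max\{t-\ell,0\}$;
2. $\dot\theta\in\mathcal H^\alpha(\eta)\cap\mathcal H^\gamma(\eta)$;
3. on $[0,T]$, the law of $\zeta$ is within total variation $1/4$ of the law of $\rho\mu t+W$.

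*Proof.* Put $h=h_T$ and $\epsilon=c_0\varepsilon_T$, where the small constant $c_0$ is chosen last. Then

$$T\epsilon^2h=c_0^2,\qquad T\epsilon^4\le c_0^4. \tag{12}$$

Fix a smooth nondecreasing function $S$ equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$. Both constructions below satisfy, on every path and for a suitable $\delta$,

$$|\theta^{(k)}|\le C_k\,\delta\,h^{-k},\qquad k\ge1. \tag{13}$$

By interpolation, (13) implies property 2 as soon as $\delta h^{-\beta}$ is small enough.

**Case 1: $\ell\ge h_o$.** Here $h=h_o$, and no feedback is used. Put $\delta=\sqrt\epsilon=\sqrt{c_0}\,h^\beta$.

Let $\chi_0,\chi_1,\dots$ be independent and uniform on $[0,2\pi)$, and let $\omega_j=(\chi_{j+1}-\chi_j)\bmod2\pi$. Define

$$\theta(t)=\delta\cos\big(\chi_j+S(t/h-j)\,\omega_j\big),\qquad t\in[jh,(j+1)h].$$

This process is smooth and satisfies (13). Since $\omega_j$ is independent of $\chi_j$, the argument of the cosine is uniform modulo $2\pi$ at every time. So $\mu=\mathbb Ee^{\mathrm i\theta(t)}$ is real and constant, and $1-\mu=\epsilon/4+O(\epsilon^2)$.

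Put $s_t=e^{\mathrm i\theta(t)}-\mu$, so that $|s_t|\le2\delta$. For $t$ in window $j$, let $\mathcal A$ be generated by $\chi_0,\dots,\chi_{j-1}$ and by $\zeta$ up to time $\max\{j-1,0\}h$. The pair $(\chi_j,\chi_{j+1})$ determines $s_t$ and is independent of $\mathcal A$. Hence $\mathbb E[s_t\mid\mathcal A]=0$.

The remaining observations up to time $t$ last at most $2h$. Their conditional mutual information with this pair is at most their mean relative entropy, given all the $\chi_k$, from the law with drift $\rho\mu$. This is at most $C\delta^2h$. Pinsker's inequality gives

$$\mathbb E\big|\mathbb E[s_t\mid\mathcal A,\zeta_{[0,t]}]\big|^2\le C\delta^4h.$$

By Jensen's inequality, the same bound holds without $\mathcal A$. By Lemma 1 and (12), the relative entropy between the two laws in property 3 is at most $CT\delta^4h=Cc_0^2$. A small $c_0$ completes this case.

**Case 2: $\ell<h_o$.** Now $h=\max\{h_c,\ell\}$. We first build a rough feedback motion $\phi$ whose conditional mean is almost constant. We then track it with a smooth delayed motion.

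*Step 1: A family of densities.* Let $\pi_\kappa$ be the von Mises density proportional to $e^{\kappa\cos\phi}$ on the circle, and put $m(\kappa)=\int\cos\phi\;\pi_\kappa(\phi)\,d\phi$. Laplace's method gives, as $\kappa\to\infty$,

$$1-m(\kappa)\sim\frac1{2\kappa},\qquad m'(\kappa)=\operatorname{Var}_{\pi_\kappa}(\cos\phi)=O(\kappa^{-2}). \tag{14}$$

The mass outside $[-\pi/4,\pi/4]$ is $O(e^{-c\kappa})$. Define

$$w(\phi,\kappa)=e^{-\kappa\cos\phi}\int_0^\phi\big(\cos s-m(\kappa)\big)e^{\kappa\cos s}\,ds.$$

The integral over $[0,\pi]$ vanishes. So $w$ is smooth, odd and $2\pi$-periodic in $\phi$, and

$$\partial_\phi w=\cos\phi-m(\kappa)+\kappa w\sin\phi. \tag{15}$$

For $0\le\phi\le\pi$, it also follows that

$$|w|\le\int_\phi^\pi\big(1-m(\kappa)+s^2/2\big)\,e^{-\kappa(\cos\phi-\cos s)}ds.$$

In this integral $\cos\phi-\cos s\ge c(s-\phi)^2$. If $\phi\le\pi/2$, then moreover $\cos\phi-\cos s\ge c(s^2-\phi^2)$. Therefore, for large $\kappa$,

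$$|w|\le C\kappa^{-1/2}\ \text{ always},\qquad |w|\le C\kappa^{-1}\ \text{ if }|\phi|\le\pi/2. \tag{16}$$

*Step 2: A feedback with an exact posterior.* Put $\kappa_0=1/\epsilon$ and $\mu=m(\kappa_0)$, so that $1-\mu\sim\epsilon/2$. Let

$$u(\kappa)=\rho^2m(\kappa)+\frac{\rho^2}{2\kappa}+\kappa-\kappa_0 .$$

The seed is a single variable $\phi_0\in[-\pi,\pi)$ with density $\pi_{\kappa_0}$. Starting from $(\kappa_0,\phi_0)$, let the observations drive

$$d\kappa=\rho\,d\zeta^1+\Big(\frac{\rho^2}{2\kappa}-u(\kappa)\Big)dt,\qquad d\phi=u(\kappa)\,w(\phi,\kappa)\,dt-\frac\rho\kappa\,d\zeta^2 . \tag{17}$$

Both variables are frozen at $\tau=\inf\{t:|\kappa_t-\kappa_0|\ge\log T\}$. Since $\kappa_0\ge T^{1/4}$, one has $\kappa_t\in[\kappa_0/2,2\kappa_0]$ for large $T$. The process $\kappa$ and the time $\tau$ depend only on $\zeta$.

Solve (17) first under the law for which $\zeta$ is a Brownian motion independent of $\phi_0$. Let $\mathbb P^*$ be the law with likelihood ratio

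$$L_t=\exp\Big(\rho\int_0^t(\cos\phi\,d\zeta^1+\sin\phi\,d\zeta^2)-\rho^2t/2\Big).$$

Under $\mathbb P^*$, equation (11) holds with $\phi$ in place of $\theta$. We claim that

$$\text{on }\{t<\tau\},\text{ the density of }\phi_t\bmod 2\pi\text{ given }\zeta_{[0,t]}\text{ is }\pi_{\kappa_t}. \tag{18}$$

Given $\zeta$, the process $\phi+\int(\rho/\kappa)\,d\zeta^2$ solves an ordinary differential equation on the circle. Thus $\phi_0\mapsto\phi_t$ is a diffeomorphism, and its derivative $J_t$ satisfies $d\log J=u\,\partial_\phi w\,dt$. By Bayes' formula, the conditional density at $\phi_t$ is proportional to $e^{\kappa_0\cos\phi_0}L_t/J_t$.

Before $\tau$, Itô's formula and (15) give

$$\begin{aligned}
d(\kappa\cos\phi)&=\rho(\cos\phi\,d\zeta^1+\sin\phi\,d\zeta^2)-u\,(\cos\phi+\kappa w\sin\phi)\,dt\\
&=d\log L-d\log J+\big(\rho^2/2-u\,m(\kappa)\big)dt .
\end{aligned}$$

The last term does not depend on $\phi_0$. So the conditional density is proportional to $e^{\kappa_t\cos\phi_t}$, which is (18).

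*Step 3: Under $\mathbb P^*$ the observations have almost constant drift.* By (18), the conditional drift of $\zeta$ before $\tau$ is the real number $\rho\,m(\kappa_t)$. With $\nu$ the innovation Brownian motion of Lemma 1, the first equation of (17) becomes

$$d\kappa=-(\kappa-\kappa_0)\,dt+\rho\,d\nu^1 .$$

Until $\tau$, therefore, $\kappa-\kappa_0$ is an Ornstein–Uhlenbeck process started at zero. Hence

$$\mathbb E^*\big[(\kappa_t-\kappa_0)^2\mathbf 1_{\{t<\tau\}}\big]\le\rho^2/2,\qquad \mathbb P^*(\tau\le T)\le CTe^{-c\log^2T}. \tag{19}$$

Let $\bar{\mathbb P}$ be the law of $\rho\mu t+W$. By (14), $|m(\kappa_t)-\mu|\le C\epsilon^2|\kappa_t-\kappa_0|$. After $\tau$, the conditional drift is still bounded by $\rho$. Lemma 1, (12) and (19) give

$$\mathrm{KL}(\mathbb P^*_\zeta\,\|\,\bar{\mathbb P})\le CT\epsilon^4+CT\,\mathbb P^*(\tau\le T)\le Cc_0^4+o(1). \tag{20}$$

Here and below, $o(1)$ refers to $T\to\infty$ and is uniform in $\ell$ and $\rho$.

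*Step 4: The increments of $\phi$ are small.* Regard $\phi$ as real-valued. Let $\tau'$ be the smaller of $\tau$ and the first time at which $|\phi|\ge\pi/2$.

For an integer time $t$, (18) bounds by $Ce^{-c/\epsilon}$ the probability that $t<\tau$ and $\phi_t$ is farther than $\pi/4$ from $2\pi\mathbb Z$. By (16) and (17), under $\mathbb P^*$ the drift of $\phi$ is $O(\sqrt\epsilon\log T)$ and its diffusion coefficient is $O(\epsilon)$. So $\phi$ moves by $\pi/4$ within a given unit interval with probability at most $Ce^{-c/\epsilon^2}$. A union bound and (19) give, for large $T$,

$$\mathbb P^*(\tau'\le T)\le T^{-2}. \tag{21}$$

Before $\tau'$, the second bound in (16) makes the drift $O(\epsilon\log T)$. Since $h\le h_o$, its contribution over a time $2h$ is at most $\epsilon\sqrt h$ for large $T$. Over the same time, the martingale part has quadratic variation at most $C\epsilon^2h$.

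Put $\phi'_t=\phi_{t\wedge\tau'}$ and $\delta=C_1\epsilon\sqrt h$. For a large enough $C_1$, independent of $c_0$, the exponential martingale inequality gives

$$\mathbb E^*\Big[\exp\big(|\phi'_t-\phi'_s|/\delta\big)\,\Big|\,\mathcal F_s\Big]\le2\qquad(0\le t-s\le2h). \tag{22}$$

*Step 5: Smooth delayed tracking.* Let $\operatorname{sat}_\delta$ denote clipping to $[-\delta,\delta]$. Define

$$\vartheta_0=\phi_0,\qquad \vartheta_k=\vartheta_{k-1}+\operatorname{sat}_\delta(\phi'_{kh}-\vartheta_{k-1}),$$

$$\theta(t)=\vartheta_0+\sum_{k\ge1}(\vartheta_k-\vartheta_{k-1})\,S(t/h-k-1).$$

The value $\vartheta_k$ is available at time $kh$ and is first used after time $(k+1)h$. As $h\ge\ell$, property 1 holds. Clipping gives (13). Since $h\ge h_c$,

$$\delta=C_1c_0T^{-1/2}\le C_1c_0h^\beta,$$

so property 2 holds for small $c_0$.

The errors $e_k=|\phi'_{kh}-\vartheta_k|$ satisfy $e_0=0$ and

$$e_k\le\max\big\{0,\ e_{k-1}+|\phi'_{kh}-\phi'_{(k-1)h}|-\delta\big\}.$$

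By (22),

$$\mathbb E^*\exp(e_k/\delta)\le1+\frac2{\mathrm e}\,\mathbb E^*\exp(e_{k-1}/\delta),$$

so these expectations never exceed $4$. For $t\in[(k+1)h,(k+2)h]$,

$$|\theta(t)-\phi'_t|\le\delta+e_k+|\phi'_t-\phi'_{kh}|,$$

while $\theta=\phi_0$ on $[0,h]$. Therefore $\mathbb E^*|\theta(t)-\phi'_t|^2\le C\delta^2$ for all $t$.

Finally, let $\mathbb P$ be the law of $(\phi_0,\zeta)$ for which the drift is $\rho e^{\mathrm i\theta}$, with $\theta$ the causal functional just defined. This is the required closed loop (11). By part 2 of Lemma 1 and (21),

$$\mathrm{KL}(\mathbb P^*\|\,\mathbb P)=\frac{\rho^2}2\,\mathbb E^*\!\int_0^T|e^{\mathrm i\phi}-e^{\mathrm i\theta}|^2dt\le CT\delta^2+CT^{-1}\le Cc_0^2+o(1).$$

Together with (20), Pinsker's inequality and the triangle inequality give $\mathrm{TV}(\mathbb P_\zeta,\bar{\mathbb P})\le1/4$ for small $c_0$ and large $T$. ∎

*Proof of Theorem 2.* Jitter also shortens the apparent reference vectors, whose true lengths are known. We therefore use two jitter axes that are mirror images in the reference plane.

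Choose a right-handed orthonormal basis $\mathbf e_1,\mathbf e_2,\mathbf e_3$ with $\mathbf e_3$ normal to that plane, such that $v=\mathrm p_1^0-\mathrm p_2^0$ has $v_1v_3\ne0$. With $\mu$ from Lemma 3, put

$$a_\pm=\frac{\mathbf e_1\pm\mathbf e_3}{\sqrt2},\qquad H_\pm=\mu\mathbf I+(1-\mu)a_\pm a_\pm^\top,$$

$$\lambda=\frac{1-\mu^2}{1+\mu^2},\qquad D_\pm=\mathbf I\mp\lambda\,\mathbf e_1\mathbf e_3^\top .$$

Let $O_\pm$ be the rotation about $\mathbf e_2$ that takes $H_\pm\mathbf e_1$ to a positive multiple of $\mathbf e_1$. In the coordinates $(\mathbf e_1,\mathbf e_3)$, with $\xi=\sqrt{(1+\mu^2)/2}$,

$$H_\pm=\frac12\begin{bmatrix}1+\mu&\pm(1-\mu)\\ \pm(1-\mu)&1+\mu\end{bmatrix},\qquad O_\pm H_\pm=\begin{bmatrix}\xi&\pm\xi\lambda\\0&\mu/\xi\end{bmatrix}.$$

Consequently,

$$O_+H_+D_+=O_-H_-D_-=\operatorname{diag}(\xi,\mu,\mu/\xi)=:\Delta. \tag{23}$$

Scenario $\pm$ has the map $\mathrm p_i=D_\pm\mathrm p_i^0$, and

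$$R^\top=O_\pm\exp(\theta[a_\pm]_\times),\qquad b_\Omega=-\Omega=\dot\theta\,O_\pm a_\pm,\qquad P=V=b_V=0 .$$

The records $\Theta$ and $\Upsilon$ are then pure noise. Put $\mathsf X=[\mathrm p_1^0,\dots,\mathrm p_n^0,r_1,\dots,r_{n_R}]$. Because $D_\pm r_j=r_j$, the remaining records $\mathsf Z=[Y_1,\dots,Y_n,A_1,\dots,A_{n_R}]$ have drift

$$R^\top D_\pm\mathsf X=E_0+E_1\cos\theta+E_2\sin\theta,$$

where, omitting the subscript $\pm$,

$$E_0=Oaa^\top D\mathsf X,\qquad E_1=O(\mathbf I-aa^\top)D\mathsf X,\qquad E_2=O[a]_\times D\mathsf X .$$

These three matrices are mutually orthogonal, and $\|E_1\|=\|E_2\|$. Hence

$$\zeta=\frac{\langle E_1,\mathsf Z\rangle+\mathrm i\langle E_2,\mathsf Z\rangle}{\sigma\|E_1\|}$$

obeys (11) with $\rho=\|E_1\|/\sigma$. Since $\mathrm p^0$ is non-collinear, both values of $\rho$ stay in a fixed interval $[\rho_1,\rho_2]\subset(0,\infty)$ for $\mu$ near $1$. Apply Lemma 3 with this interval to define $\theta$ in each scenario. For large $T$, both scenarios are admissible and have property 1 of the theorem.

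The component of $\mathsf Z$ orthogonal to $E_1,E_2$ is $E_0t$ plus Brownian noise independent of $\zeta$. So the law of all the records is within total variation $1/4$ of the law in which $\mathsf Z$ has the constant drift

$$E_0+\mu E_1=O_\pm H_\pm D_\pm\mathsf X=\Delta\mathsf X .$$

By (23), this comparison law is the same for both signs. The two scenarios are therefore within total variation $1/2$ of each other.

Their values of $\|\mathrm p_1-\mathrm p_2\|^2$ differ by

$$\big|\|D_+v\|^2-\|D_-v\|^2\big|=4\lambda|v_1v_3|\ge c\,\varepsilon_T .$$

Rounding any estimate to the nearer value gives a test, which fails with probability at least $1/4$ in one scenario. This proves property 2. A squared distance is a fixed linear function of $G$, so $\mathcal E_T\ge c\varepsilon_T$. Theorem 1 gives the upper bound. ∎

### C. Filter Design with Three Independent IMU Directions

**Theorem 3.** Suppose that $r=[r_1,r_2,r_3]$ is invertible. For all $\alpha,\gamma\ge0$, $\ell\in[0,\infty]$ and $T\ge1$, there is a recursive estimate with

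$$\|\hat X-X\|_{L^2}\le CT^{-1/2}$$

in every scenario. Moreover, $\mathcal E_T$ has order $T^{-1/2}$.

*Proof.* Run (5) with $g=0$, with $k=0$ only, and with a fixed small $h$. Then $x_0(t)=h^{-1/2}(Z(t)-Z(t_j))$. Omit the symmetrization in (6), and write

$$F=\frac2{Kh^{3/2}}\int_0^{Kh}x_0^\top dZ=BX+E,\qquad B=\frac2{Kh^{3/2}}\int_0^{Kh}x_0^\top R^\top dt.$$

The martingale term satisfies $\|E\|_{L^2}=O(T^{-1/2})$.

The matrix $B$ is an average over windows of terms with bounded second moments. On a window, $\|R(t)-R(t_j)\|\le Ch$, and $N(t)-N(t_j)$ has conditional mean zero and conditional second moment at most $Ch$. So the conditional mean of each term is almost surely within $C\sqrt h$ of $X^\top$, with $C$ independent of $h$. By orthogonality of martingale differences, $F-G$ is a term bounded by $C\sqrt h$ plus a term with $L^2$ norm $O(T^{-1/2})$.

Let the subscript $r$ select the three rows belonging to $r_1,r_2,r_3$, and let $rr$ select the corresponding $3\times3$ block. Fix $h$ small enough that, by Chebyshev's inequality,

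$$\|F_{rr}-r^\top r\|\le\tfrac12\lambda_{\min}(r^\top r)$$

holds with probability $1-O(1/T)$. On this event put $\hat X=rF_{rr}^{-1}F_r$, and otherwise put $\hat X=0$. Since $F_r=B_rX+E_r$ and $F_{rr}=B_rr+E_{rr}$, the unknown matrix $B_r$ cancels on that event:

$$\hat X-X=rF_{rr}^{-1}\big(E_r-E_{rr}\,r^{-1}X\big).$$

This proves the bound. Projecting $\hat X$ onto a ball containing all admissible $X$, and forming its Gram matrix, gives $\mathcal E_T\le CT^{-1/2}$.

For the converse, take a vehicle at rest with $\mathcal Q=\Lambda\mathbf I$. Take a nontrivial map and its dilation by $1+cT^{-1/2}$. By Lemma 1 their relative entropy is $O(c^2)$, and the testing bound applies. ∎

**Remark 2.** The cross product used in [14, Remark 1] completes two exact vector measurements to a basis. With noisy measurements it cannot replace a third sensor. Any vector computed from the other two is a function of the records, so Theorem 2 still applies.

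## V. Explicit Rates

Table I lists the order of $\mathcal E_T$ when the angular velocity is only known to be bounded, that is, $\gamma=0$.

**Table I. Minimax mapping error**

| Reference directions | Gyroscope bias | Open loop, $\ell=\infty$ | Feedback, $\ell=0$ |
|---|---|---|---|
| At most two | Bounded, $\alpha=0$ | $T^{-2/5}$ | $T^{-1/4}$ |
| At most two | Random-walk regularity, $\alpha=1/2$ | $T^{-3/7}$ | $T^{-1/3}$ |
| At most two | Lipschitz, $\alpha=1$ | $T^{-4/9}$ | $T^{-3/8}$ |
| Three independent | Any of these | $T^{-1/2}$ | $T^{-1/2}$ |

A vehicle without a gyroscope has the rate (4) with $\beta=1+\gamma$, for every $\gamma$, provided its references are coplanar. The filter with $g=0$ does not use the gyroscope, and removing a sensor preserves the lower bound.

For a fixed latency $0<\ell<1$, the rate passes through three regimes:

$$\varepsilon_T=\begin{cases}T^{-(2\beta-1)/(4\beta)},&T\le\ell^{-2\beta},\\[2pt] (T\ell)^{-1/2},&\ell^{-2\beta}\le T\le\ell^{-(4\beta+1)},\\[2pt] T^{-2\beta/(4\beta+1)},&T\ge\ell^{-(4\beta+1)}.\end{cases}$$

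A faster control loop therefore makes worst-case mapping harder, although every positive latency eventually restores the open-loop exponent.

Theorem 2 also limits the uncertainty that a filter can honestly report. Suppose that a filter reports a variance $O(1/T)$ for $\|\mathrm p_1-\mathrm p_2\|^2$. In one of the two scenarios, its normalized squared error is at least $c/h_T\to\infty$ with probability at least $1/4$.

These are worst-case statements. The lower bound lets the bias depend on the motion, and it hides the seed of the motion from the estimator. It does not apply when the bias is known to be exactly constant, or to follow a specified law independent of the motion.

## VI. Conclusion

The minimax mapping rate of continuous-time stochastic SLAM with persistently visible landmarks has been determined, uniformly in the feedback latency. With at most two independent reference directions and $\alpha\le\gamma+1$, it is $\varepsilon_T$, and a recursive filter attains it without knowing the noise covariance. Drift rules out the rate $T^{-1/2}$, and fast feedback lowers the exponent further. Three independent reference directions remove both losses. For coplanar references and $\alpha>\gamma+1$, the lower bound remains valid, and its sharpness is left open.
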